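# Subsidies and Contingent Prices Turn Sequential Search into a First-Price Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study privately informed firms that compete for a searching consumer by posting both inspection subsidies and prices. Evaluating a product may take several steps, and firms' types may be multidimensional. We assume independent types, finitely many evaluation outcomes with probabilities bounded away from zero, and prices that can depend on the outcome. When inspection reveals only match or no match, a single posted price suffices. We show that perfect Bayesian equilibria exist and that every one of them is payoff-equivalent to an equilibrium of a first-price auction. No forward-induction refinement is needed. With ex ante symmetric firms, every equilibrium therefore attains the welfare of a planner who knows all types. In general, by a theorem of Jin and Lu, it attains at least $1-1/e^2$ of that welfare, and this is tight. Neither subsidies nor prices alone guarantee a positive share. Finally, suppose that a single inspection privately reveals a full-support value with a monotone hazard rate. Then any equilibrium attains a constant share of the first best computed with inspection costs inflated by any factor above $e$, and no such guarantee holds below $e$.

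## 1 Introduction

A shopper who must pay to evaluate products would like to know where to look first. Sellers often know the answer, but each of them wants to be examined. Candelas, Immorlica and Lucier (2026) propose a simple remedy: let sellers pay part of the inspection cost. In their model, a firm privately knows its match probability, and its margin on a sale is fixed. Better firms offer larger subsidies, so the consumer searches in descending order of subsidy. This suggests that a market can allocate attention well without anyone running an auction.

Their analysis supports that conclusion only in part. It uses symmetric firms, one-dimensional types and a forward-induction refinement. Even then, the best firms may pool at the full subsidy, and the consumer searches among them at random. We show that the loss can be almost the entire surplus, in every equilibrium.

This paper proves a general welfare theorem for the market in which firms post prices as well as subsidies. Section 2 describes it. Each product is evaluated through a finite tree of costly steps, and the consumer may interleave these steps as she likes. A firm privately knows the law of its evaluation and its production costs. It posts a subsidy for each step and a price for each final outcome. Types are independent across firms, and outcome probabilities are bounded away from zero. We impose no order on types and no symmetry.

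We ask three questions. What do the equilibria of this signaling game have in common? Do they exist? How much surplus do they lose?

Section 3 answers the first with an *auction principle*. Every equilibrium is an equilibrium of a first-price auction in which a firm's value is its Gittins-capped surplus. The reason is that a firm which reimburses almost all evaluation costs makes the consumer's beliefs irrelevant. Its prices then determine when she starts, suspends and resumes its evaluation. Each firm can thus secure its auction payoff, and an accounting argument shows that nothing more is available.

Section 4 proves a converse. Every auction equilibrium without overbidding arises in the search market, and one always exists. Because types are unordered, no single worst type need be available to support off-path beliefs. We obtain these beliefs from a fixed-point argument.

Section 5 turns to welfare. With ex ante symmetric firms, every equilibrium is first best, including asymmetric ones. With asymmetric firms, the worst-case share of the first best is exactly $1-1/e^2\approx 0.865$. Removing either instrument lowers the worst-case share to zero.

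Outcome-contingent prices are plausible when an AI agent leaves an auditable record of its evaluation. Section 6 asks what remains without such a record, for one-step inspection and full-support values with a monotone hazard rate. A constant-factor guarantee holds against a planner whose inspection costs are inflated by more than $e$, and fails for smaller factors. That section also allows a platform to charge for subsidies. Section 7 concludes, and the appendices contain the omitted proofs.

**Relation to the literature.** The consumer's problem is that of Weitzman (1979) and Gittins (1979). We use the capped-value method of Weber (1992) and Kleinberg, Waggoner and Weyl (2016), in the multi-step form of Bowers and Waggoner (2024). Armstrong (2017), Choi, Dai and Kim (2018) and Zhang (2026) apply this representation to price competition with commonly known value distributions. Lemmas 1 and 2 below belong to this literature.

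The closest result is due to Kleinberg, Waggoner and Weyl (2016). They show that a Dutch auction with costly inspection is equivalent to one on capped values without inspection. There, an auctioneer runs a clock, and each bidder inspects on her own account and knows her own distribution. Here, offers are posted once, and all inspection decisions belong to an uninformed consumer who cannot commit. The resulting signaling problem has no counterpart in their model. Other efficiency results use a designed mechanism (Crémer, Spiegel and Zheng, 2009) or repeated pricing under symmetric information (Bergemann and Välimäki, 1996). Hoefer, Schecker and Schewior (2024) and Liu, Zhang and Wang (2026) study a single principal or platform that steers search through payments.

The idea that a seller can neutralize beliefs by insuring the buyer goes back to Grossman's (1981) analysis of warranties. DeMarzo, Kremer and Skrzypacz (2005) show that informal competition in securities reduces to a first-price cash auction. Their result uses symmetric one-dimensional types and a refinement, and involves no search.

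The constant $1-1/e^2$ for first-price auctions is due to Jin and Lu (2022). Our contribution is the equivalence that makes it apply to search. For symmetric auctions we adapt an argument of Chawla and Hartline (2013), since capped values typically have atoms.

## 2 Environment

A consumer buys at most one product from firms $j=1,\dots,n$. Her outside option is zero, and everyone is risk neutral.

The evaluation of firm $j$ is a finite rooted tree $X_j$ with at least one interior node. We write $x\prec y$ if $y$ is a proper descendant of $x$. Nature draws a leaf $\ell_j$ that nobody initially observes. Evaluation starts at the root. At an interior node $x$, the consumer can pay $c(x)>0$ to see the next node on the path to $\ell_j$. At a leaf $\ell$, she can buy the product, which is worth $u(\ell)\ge0$ to her. In either case we say that she *acts* at the node. She may switch between firms freely and stop at any time. The trees, $c$ and $u$ are commonly known.

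Firm $j$ has a private type $\theta=(g_\theta,k_\theta)$. Here $g_\theta$ is the law of its leaf, and $k_\theta(\ell)\ge0$ is its cost of supplying the product at leaf $\ell$. The type has distribution $F_j$ with compact support $\Theta_j$. We maintain two assumptions:

- **Independence.** The pairs $(\theta_j,\ell_j)$ are independent across firms.
- **Common support.** There is $\eta>0$ such that $g_\theta(\ell)\ge\eta$ for all types and leaves.

The second assumption prevents the consumer from dismissing a free inspection in the belief that it cannot succeed.

In the *binary market*, evaluation has one step. It reveals a match worth $u$ with probability $t$ and a mismatch worth $0$ otherwise, and the production cost is a single number $k$. This is the inspection technology of Candelas, Immorlica and Lucier (2026).

**Timing.** Firms learn their types and simultaneously post offers $a=(s,P)$. The subsidy $s(x)\in[0,c(x)]$ is paid to the consumer if she acts at the interior node $x$. The price $P(\ell)\ge0$ is paid to the firm if she buys at leaf $\ell$. The consumer sees all offers and then searches.

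### 2.1 Equilibrium Concept

An *equilibrium* consists of measurable, possibly mixed, strategies and beliefs $\mu_j(a)\in\Delta(\Theta_j)$ that satisfy three conditions.

1. **Firm optimality.** Almost every type of every firm maximizes expected profit.
2. **Consumer optimality.** After every profile of offers, the search policy is optimal under the product of the beliefs $\mu_j(a_j)$.
3. **Belief consistency.** Each $\mu_j$ is a conditional distribution of $\theta_j$ given $a_j$.

As in Candelas, Immorlica and Lucier (2026), the belief about a firm depends only on its own offer. Off-path beliefs are otherwise arbitrary.

Welfare $W$ is the sum of all expected payoffs. The first best $W^*$ is the highest expected welfare of a planner who observes all types and then searches. Throughout, "increasing" is meant weakly, and $y^+=\max\{y,0\}$.

### 2.2 Indices

A *box* $(g,w,d)$ on a tree consists of a full-support law $g$ on leaves, rewards $w(\ell)$ and step costs $d(x)\ge0$. Its indices are defined backward. At a leaf, $\sigma(\ell)=w(\ell)$. At an interior node $x$, put $m_x(\ell)=\min\{\sigma(y):x\prec y\preceq\ell\}$, and let $\sigma(x)$ be the smallest solution of

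$$
\mathbb E_g\big[(m_x(\ell)-\sigma(x))^+\,\big|\,\ell\succ x\big]=d(x). \tag{1}
$$

The *capped index* is $\kappa(x)=\min\{\sigma(y):y\preceq x\}$.

Call a pair $x\prec\ell$ *in the money* if $m_x(\ell)>\sigma(x)$. For such a pair, $\kappa(\ell)=\kappa(x)$. If $d(x)>0$, some leaf is in the money at $x$. In every case some leaf has $m_x(\ell)\ge\sigma(x)$, so

$$
\kappa(x)=\max_{\ell\succeq x}\kappa(\ell). \tag{2}
$$

A search policy induces a *plan* $q$ for each firm: $q(x)$ is the probability that the consumer acts at $x$, given that the firm's leaf is some $\ell\succeq x$. This probability depends neither on the choice of $\ell$ nor on the firm's type, and it decreases along paths. The expected reward from the box, net of step costs, is

$$
\Gamma(g,w,d;q)=\mathbb E_g\Big[q(\ell)w(\ell)-\sum_{x\prec\ell}q(x)d(x)\Big].
$$

A plan is *unexposed* for the box if $q(x)=q(\ell)$ for every pair in the money.

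**Lemma 1.** *For every plan, $\Gamma(g,w,d;q)\le\mathbb E_g[q(\ell)\kappa(\ell)]$. Equality holds if and only if $q$ is unexposed.*

Let $A_j$ indicate a purchase from firm $j$.

**Lemma 2.** *With $n$ independent boxes, a policy is optimal if and only if all its plans are unexposed and, almost surely,*
$$\sum_jA_j\kappa_j(\ell_j)=\max\{0,\kappa_1(\ell_1),\dots,\kappa_n(\ell_n)\}.$$
*The optimal value is the expectation of this maximum.*

The proof exhibits optimal policies that we use again later. Give each node the *rank* $(\kappa_j(x),\text{label})$ and the outside option the rank $(0,\text{label})$, and compare ranks lexicographically. The labels must meet three requirements:

- There are no ties between different firms, or with the outside option.
- Ranks decrease along paths.
- The two nodes of a pair in the money have equal rank.

Tie-breaking labels that depend only on the firm and on the level of $\kappa$ always qualify. The *rank policy* acts at the highest-ranked current node, and stops if the outside option ranks highest.

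### 2.3 The Associated Auction

The *social box* of type $\theta$ is $(g_\theta,u-k_\theta,c)$. Write $v_\theta(x)$ for its capped index, and call $v_j=v_{\theta_j}(\ell_j)$ the *value* of firm $j$. Values are bounded and independent. By Lemma 2,

$$W^*=\mathbb E\max\{0,v_1,\dots,v_n\}.$$

Consider a first-price auction with these values and a reserve price of zero. For random bids $b_1,\dots,b_n$, define

$$
M_j=\max\big(\{0\}\cup\{b_i:i\ne j\}\big),\qquad H_j(b)=\Pr(M_j\le b),\qquad U_j(v)=\sup_b\,(v-b)H_j(b).
$$

Thus $U_j(v)$ is the supremum of the payoffs available to a bidder with value $v$, however ties are broken. It is convex, increasing and 1-Lipschitz, and it vanishes for $v\le0$. Moreover,

$$
(v-b)\alpha\le U_j(v)\quad\text{whenever }0\le\alpha\le H_j(b). \tag{3}
$$

**Definition.** An *auction equilibrium* is a joint law of $(v_j,b_j,A_j)_{j\le n}$, with the given value distributions, such that:

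1. the pairs $(v_j,b_j)$ are independent across $j$;
2. $A_j\in\{0,1\}$, $\sum_jA_j\le1$ and $\sum_jA_jb_j=\max\{0,b_1,\dots,b_n\}$;
3. $\mathbb E[A_j(v_j-b_j)]=\mathbb E\,U_j(v_j)$ for every $j$.

This is Bayesian Nash equilibrium with arbitrary tie-breaking. It has *no overbidding* if $b_j\le v_j^+$ almost surely for every $j$.

## 3 The Auction Principle

Can an elaborate offer earn a firm more than a bid would? Can unfavorable beliefs hold it to less? This section shows that neither happens in equilibrium.

Fix an equilibrium. After an offer $a=(s,P)$ from firm $j$, the consumer faces the box $(\bar g_a,u-P,c-s)$, where $\bar g_a$ is the mean of $g_\theta$ under $\mu_j(a)$. Write $b_a(x)$ for its capped index, and call $b_j=b_{a_j}(\ell_j)$ the *implicit bid* of firm $j$.

**Theorem 1 (Auction Principle).** *In every equilibrium of the market of Section 2, the values, implicit bids and purchases form an auction equilibrium. Moreover:*

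1. *almost every type $\theta$ of firm $j$ earns $\mathbb E_{g_\theta}U_j(v_\theta(\ell))$;*
2. *the consumer earns the auction revenue $\mathbb E\max\{0,b_1,\dots,b_n\}$;*
3. *welfare equals the auction welfare $\mathbb E\sum_jA_jv_j$.*

The proof has three steps. We describe the consumer's response to an offer, construct an offer that secures the auction payoff, and then bound profits from above.

### 3.1 Consumer Search

Let $q_a$ be the plan that firm $j$ obtains by posting $a$, averaged over its rivals' equilibrium offers. Type $\theta$ then earns

$$
\pi(a;\theta)=\Gamma(g_\theta,u-k_\theta,c;q_a)-\Gamma(g_\theta,u-P,c-s;q_a). \tag{4}
$$

By Lemma 2, $q_a$ is unexposed for the consumer's box, whether or not $a$ is on path. In addition,

$$
H_j(b_a(x)-)\le q_a(x)\le H_j(b_a(x))\quad\text{if $x$ is a leaf or }s(x)<c(x). \tag{5}
$$

For a leaf, this holds because the consumer buys from a highest implicit bidder, and $M_j$ is independent of firm $j$'s leaf. For an interior node with $s(x)<c(x)$, choose a leaf $\ell$ in the money at $x$. Then $q_a(x)=q_a(\ell)$ and $b_a(x)=b_a(\ell)$.

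### 3.2 A Belief-Free Guarantee

**Lemma 3.** *For every $\theta\in\Theta_j$, we have $\sup_a\pi(a;\theta)\ge\mathbb E_{g_\theta}U_j(v_\theta(\ell))$.*

*Proof.* Drop the subscripts $j$ and $\theta$. For each of the finitely many numbers $y=v(\ell)$ with $U(y)>0$, choose a maximizer $\beta_0(y)\in[0,y)$ of $(y-b)H(b)$. One exists because $H$ is upper semicontinuous.

The function $\beta_0$ is increasing. Indeed, for $y<y'$, the two optimality inequalities give $H(\beta_0(y'))\ge H(\beta_0(y))>0$. So $\beta_0(y')<\beta_0(y)$ would contradict optimality at $y$.

Put $\beta(y)=\beta_0(y)+\varepsilon$, where $\varepsilon>0$ is arbitrarily small and chosen so that every $\beta(y)$ is below $y$ and is a continuity point of $H$. If $U(y)=0$, put $\beta(y)=-1$. Then $\beta$ is increasing. For small $\delta>0$, consider the offer

$$
P(\ell)=u(\ell)-\beta(v(\ell)),\qquad s(x)=c(x)-\delta .
$$

Its prices are nonnegative because $v(\ell)\le u(\ell)$. The residual cost $\delta$ keeps the consumer from taking useless steps at the firm's expense.

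By (2), the consumer's highest net reward below $x$ is $\beta(v(x))$. We claim that, under any belief, her index at a node $x$ of height $h$ satisfies

$$
\beta(v(x))-h\delta/\eta\le\sigma(x)\le\beta(v(x)).
$$

The upper bound follows from (1). For the lower bound, let $\ell^*$ be a best leaf below $x$. It is also a best leaf below every node on the path from $x$ to $\ell^*$. Induction therefore gives $m_x(\ell^*)\ge\beta(v(x))-(h-1)\delta/\eta$. By common support, (1) gives $\delta\ge\eta\,(m_x(\ell^*)-\sigma(x))$, which proves the claim.

Since $\beta(v(x))$ decreases along paths, $b_a(x)\to\beta(v(x))$ as $\delta\to0$. By (5), the plan converges to $q^*(x)=H(\beta(v(x)))$. This plan depends on $x$ only through $v(x)$, so it is unexposed for the *social* box. By (4) and Lemma 1, profit converges to

$$
\mathbb E_g\big[(v(\ell)-\beta(v(\ell)))\,H(\beta(v(\ell)))\big]\ge\mathbb E_g\,U(v(\ell))-\varepsilon. \qquad\blacksquare
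$$

### 3.3 Proof of Theorem 1

Average (4) over firm $j$'s type and equilibrium offer. All terms are bounded, since (5) gives $q_a(\ell)=0$ whenever $b_a(\ell)<0$.

The second term of (4) is linear in $g_\theta$, so belief consistency lets us replace $g_\theta$ by $\bar g_a$. The plan is unexposed for the consumer's box. By Lemma 1, the second term therefore averages to exactly $\mathbb E[A_jb_j]$. By the same lemma, the first term averages to at most $\mathbb E[A_jv_j]$. Hence

$$
\mathbb E\,\pi(a_j;\theta_j)\;\le\;\mathbb E[A_j(v_j-b_j)]\;\le\;\mathbb E\,U_j(v_j)\;\le\;\mathbb E\,\pi(a_j;\theta_j).
$$

The middle inequality uses (3) and (5). The last uses Lemma 3 and firm optimality. All three must be equalities, which gives condition 3 of an auction equilibrium.

Condition 1 holds because $(v_j,b_j)$ is a function of $(\theta_j,a_j,\ell_j)$. Condition 2 and the consumer's payoff follow from Lemma 2. The bound of Lemma 3 holds type by type and is tight on average, so it is tight for almost every type. Adding the payoffs gives the welfare formula. $\blacksquare$

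## 4 Equilibrium Construction

We now go from the auction back to the market.

**Theorem 2.** *The market of Section 2 has an equilibrium. More precisely, an auction equilibrium with no overbidding exists. For each such auction equilibrium, there is a market equilibrium in which all firms subsidize every step in full, every pair $(v_j,b_j^+)$ has the same law as in the auction, and expected payoffs are those of the auction.*

The construction begins with two facts about auctions, proved in Appendix B. The first is in the tradition of Lebrun (1996) and Jackson, Simon, Swinkels and Zame (2002).

**Lemma 4.** *For bounded independent values, an auction equilibrium with no overbidding exists.*

**Lemma 5.** *Given an auction equilibrium, put $b_j'=b_j^+$ and $v_j'=\max\{v_j,b_j'\}$. These values and bids form an auction equilibrium in which the item is always sold and ties are broken by a priority order that depends only on the tied bid. The functions $H_j$ and $U_j$, expected payoffs and welfare are unchanged.*

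### 4.1 Offers on the Equilibrium Path

Take an auction equilibrium with no overbidding and apply Lemma 5. Then let values $v_j\le0$ bid $-1$ instead of $0$. This changes neither $H_j$ nor any payoff. Let $\chi_j(b)$ be the probability that bid $b$ wins under the priority rule. It is increasing in $b$ and at most $H_j(b)$.

For each distinct number $y$ among its leaf values $v_\theta(\ell)$, type $\theta$ draws one bid $\beta(y)$ from the law of $b_j$ given $v_j=y$. It posts

$$s=c,\qquad P(\ell)=u(\ell)-\beta(v_\theta(\ell))\ge0.$$

Under full subsidies, the consumer's capped index at $x$ is her highest net reward below $x$, whatever she believes. In particular, the implicit bid is $\beta(v_j)$, which has the required joint law with $v_j$. When all firms subsidize in full, she updates by Bayes' rule and uses the rank policy given by the priority orders, with the outside option last in ties.

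Almost surely, $(y-\beta(y))\chi_j(\beta(y))=U_j(y)$ for all leaf values $y$ of the type. By (3), $\chi_j(\beta(y))$ is then a subgradient of $U_j$ at $y$, so it increases with $y$. Together with (2), this shows that the plan is

$$q(x)=\max_{\ell\succeq x}\chi_j\big(\beta(v_\theta(\ell))\big)=\chi_j\big(\beta(v_\theta(x))\big).$$

It is unexposed for the social box, so the type earns $\mathbb E_{g_\theta}U_j(v_\theta(\ell))$.

Any other fully subsidized offer, with net rewards $w=u-P$, has $q(\ell)\le H_j(w(\ell))$. By (4), Lemma 1 and (3), it earns no more.

### 4.2 Beliefs off the Equilibrium Path

With partial subsidies, a firm could gain by inducing the consumer to pay for steps that are less promising than she thinks. One belief must deter all types at once. We find it as one finds market-clearing prices (Debreu, 1956), with Lemma 1 in the role of Walras' law.

**Lemma 6.** *Suppose that firm $j$'s rivals play as in Section 4.1. For every offer of firm $j$ with $s\ne c$, there are a belief on $\Theta_j$ and an optimal consumer response under which no type $\theta$ earns more than $\mathbb E_{g_\theta}U_j(v_\theta(\ell))$.*

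*Proof.* Put $w=u-P$ and $d=c-s$. Let $G$ be the convex hull of $\{g_\theta:\theta\in\Theta_j\}$. It is compact, and each of its points is the mean of a belief. For $g\in G$, let $\kappa^g$ be the capped index of $(g,w,d)$. Let $Q(g)$ be the set of $q\in[0,1]^{X_j}$ that decrease along paths, are unexposed for $(g,w,d)$, and satisfy

$$H_j(\kappa^g(x)-)\le q(x)\le H_j(\kappa^g(x))\quad\text{at every node }x.$$

This set is convex and contains $H_j\circ\kappa^g$. Indices are continuous in $(g,w,d)$, as shown in Appendix A, and being in the money is an open condition. Hence $Q$ has a closed graph.

*Step 1: every $q\in Q(g)$ is the plan of an optimal response.* Let the consumer draw $\omega$ uniformly from $(0,1)$. She gives node $x$ of firm $j$ a label above all others if

$$H_j(\kappa^g(x)-)+\omega\big[H_j(\kappa^g(x))-H_j(\kappa^g(x)-)\big]<q(x).$$

Otherwise she gives it a label below all others, including that of the outside option. Rivals keep their labels. Ranks decrease along paths because $\kappa^g$ and $q$ do. They agree on pairs in the money because $\kappa^g$ and $q$ do.

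The resulting rank policy is optimal. It acts at $x$ when $\kappa^g(x)\ge M_j$ under the high label, and when $\kappa^g(x)>M_j$ under the low label. Averaging over $\omega$, this has probability $q(x)$.

*Step 2: a fixed point.* Define

$$\xi_{g,q}(\ell)=q(\ell)\big(w(\ell)-\kappa^g(\ell)\big)-\sum_{x\prec\ell}q(x)d(x).$$

This is continuous in $(g,q)$. By Lemma 1, $\mathbb E_g\,\xi_{g,q}=0$ whenever $q\in Q(g)$. Apply Kakutani's theorem on $G\times[0,1]^{X_j}$ to the correspondence

$$(g,q)\mapsto\Big(\operatorname*{arg\,min}_{g'\in G}\mathbb E_{g'}\,\xi_{g,q}\Big)\times Q(g).$$

At a fixed point, $\mathbb E_{g_\theta}\xi_{g,q}\ge\mathbb E_g\,\xi_{g,q}=0$ for every type $\theta$.

*Step 3: no type gains.* Give the consumer a belief with mean $g$ and the response from Step 1. By (4), Lemma 1 and (3), type $\theta$ earns at most

$$\mathbb E_{g_\theta}\big[q(\ell)(v_\theta(\ell)-\kappa^g(\ell))\big]-\mathbb E_{g_\theta}\xi_{g,q}\le\mathbb E_{g_\theta}U_j(v_\theta(\ell)).\qquad\blacksquare$$

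The belief–plan pairs that give fixed points lie in a compact space and have a closed graph in the offer. They therefore admit a measurable selection. If several firms post partial subsidies, the consumer uses any optimal policy under the selected beliefs. With Lemma 4 and Section 4.1, this proves Theorem 2.

**Remark (one price in the binary market).** The offers in Lemma 3 and Section 4.1 give the net reward $-1$ to leaves at which no sale is intended. Any negative reward would do. In the binary market, a mismatch has nonpositive value $v_\theta(\ell)$, and these offers set a positive price for a match. Charging that same price after a mismatch has the required effect. Theorems 1 and 2, and the guarantees derived from them below, thus hold in the binary market when each firm posts one subsidy and one price. The outcome then need not be verifiable.

## 5 Welfare

### 5.1 Efficiency of All Equilibria

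**Theorem 3.** *In the market of Section 2:*

1. ***Symmetric firms.*** *If the values $v_j$ are identically distributed, in particular if firms are ex ante symmetric, then $W=W^*$ in every equilibrium.*
2. ***Asymmetric firms.*** *In every equilibrium, $W\ge(1-1/e^2)\,W^*$. No larger constant holds for all markets.*

By Theorem 1, both parts reduce to statements about auctions. Appendix C proves the first directly and derives the second from Jin and Lu (2022). Tightness also uses Theorem 2.

The binary market shows what becomes of the subsidy schedule once firms choose prices.

**Corollary 1.** *Consider the binary market with one price per firm, $n\ge2$ and $k=0$. Let match probabilities be i.i.d. with a distribution $F$ that has a positive density on its support $[\eta,1-\eta]$, where $\eta\le c/u<1-\eta$. In every equilibrium, almost every type $t>c/u$ posts the full subsidy and the price*

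$$
P(t)=\frac ct+\frac1{\bar q(t)}\int_{c/u}^t\bar q(y)\,\frac{c}{y^2}\,dy,\qquad\text{where }\ \bar q(t)=\Big(1-\int_t^{1-\eta}y\,dF(y)\Big)^{n-1}.
$$

This price is strictly decreasing in $t$. All active firms make inspection free, and they compete on price as suppliers whose cost per match is $c/t$. Pooling at the subsidy cap therefore loses no information.

### 5.2 Both Instruments Are Needed

**Proposition 1.** *Consider symmetric binary markets with two types.*

1. ***Subsidies alone.*** *Suppose the price is fixed and search ends with a purchase at the first match, as in Candelas, Immorlica and Lucier (2026). For every $\rho>0$, there is a market in which $W\le\rho W^*$ in every equilibrium.*
2. ***Prices alone.*** *Suppose subsidies are prohibited. There is a one-firm market with $W^*>0$ in which $W=0$ in every equilibrium.*

*Both markets have equilibria.*

With subsidies alone, a barely profitable firm can afford to imitate the best one. With prices alone, imitation is free, because the consumer pays for failed inspections.

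## 6 Discussion: Agentic Search

The model fits a market in which an AI agent's evaluation steps can be reimbursed at cost and its final report can be audited. We now relax each feature in turn. The lower bounds in this section hold for every equilibrium that exists. We do not prove general existence for these two variants.

Let $W^*(\lambda)$ be the first best when all inspection costs are multiplied by $\lambda$.

### 6.1 Token Prices

Following Candelas, Immorlica and Lucier (2026), let a platform charge firms $p>0$ for each unit of subsidy.

**Proposition 2.** *In the market of Section 2 with token price $p$, consumer surplus and firms' profits sum to at least $(1-1/e)\,W^*(p)$ in every equilibrium.*

Up to a constant factor, a token markup thus harms participants no more than an equal increase in real inspection costs would.

### 6.2 Private Evaluations

Suppose now that one inspection, at cost $c_j$, privately reveals a value $u_j\ge0$ to the consumer. An offer is a single subsidy and a single price. A type consists of the law of $u_j$ and a production cost $k\ge0$. We keep independence and the equilibrium concept. In place of finite trees, we assume that each type's law has a positive density on $(0,\infty)$ and an increasing hazard rate, and that the means are uniformly bounded.

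**Theorem 4.** *In this model with private evaluations:*

1. *For $e<\lambda\le e+1$, every equilibrium satisfies $W\ge(1-e/\lambda)\,W^*(\lambda)$. In particular, $W\ge W^*(\lambda)/(e+1)$ for all $\lambda\ge e+1$.*
2. *For $1\le\lambda<e$, there is a one-firm market with finitely many types in which $W^*(\lambda)>0$, an equilibrium exists, and $W=0$ in every equilibrium.*

A firm can still make beliefs irrelevant by reimbursing the inspection. It must now recover that expense through a uniform price, which may capture only a $1/e$ share of the gains from trade. If it reimburses less, unproductive firms can imitate it, and the market may collapse as in Akerlof (1970). Comparing equilibrium with a handicapped planner follows Roughgarden and Tardos (2002). The proof of part 1 uses a threshold argument from prophet inequalities (Samuel-Cahn, 1984).

## 7 Concluding Remarks

With independent types, common support and contractible evaluation outcomes, posted offers allocate attention as well as a first-price auction allocates an object. The subsidy moves the cost of evaluation to the party who knows its prospects. The prices tell the consumer which evaluation to advance, and her own search takes the place of the auctioneer's clock.

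The results also indicate what auditable evaluation is worth. It is unnecessary when inspection only establishes whether a product fits. With richer values, its absence can close a market that would otherwise create surplus.

Correlated types remain open. The consumer could then use one firm's subsidized evaluation to learn about another, and the guarantee in Lemma 3 need not hold. Purchase without inspection, and the boundary case $\lambda=e$ of Theorem 4, are also open.

## Appendix A. Omitted Proofs for Section 2

**Continuity of indices.** Equation (1) is equivalent to

$$\sigma(x)=\max_{S}\frac{\sum_{\ell\in S}g(\ell\mid x)\,m_x(\ell)-d(x)}{g(S\mid x)},$$

where $S$ ranges over the nonempty sets of leaves below $x$. By backward induction, indices are continuous in $(g,w,d)$, including where $d(x)=0$.

**Proof of Lemma 1.** Let $x_0,\dots,x_r=\ell$ be the path to $\ell$, and put $z_i=\min_{i'\ge i}\sigma(x_{i'})$. Then $z_{i+1}-z_i=(m_{x_i}(\ell)-\sigma(x_i))^+$. Summing over $i$ gives

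$$w(\ell)-\kappa(\ell)=\sum_{x\prec\ell}(m_x(\ell)-\sigma(x))^+.$$

Substituting this and (1) into the definition of $\Gamma$ yields

$$\Gamma(g,w,d;q)=\mathbb E_g[q(\ell)\kappa(\ell)]-\mathbb E_g\sum_{x\prec\ell}\big(q(x)-q(\ell)\big)\big(m_x(\ell)-\sigma(x)\big)^+.$$

Each subtracted term is nonnegative, and $g$ has full support. $\blacksquare$

**Proof of Lemma 2.** By Lemma 1, any policy earns at most

$$\mathbb E\sum_jA_j\kappa_j(\ell_j)\le\mathbb E\max\{0,\kappa_1(\ell_1),\dots,\kappa_n(\ell_n)\}.$$

The two stated conditions are exactly the conditions for equality. It remains to show that rank policies satisfy them.

Let $x$ lie on a firm's realized path. A rank policy acts at $x$ if and only if $x$ outranks the outside option and all rivals' realized leaves. Indeed, if it acts at $x$, then $x$ outranks the outside option and the rivals' current nodes, hence also their leaves. Conversely, until it acts at $x$, the firm's current node ranks at least as high as $x$. The policy can therefore neither stop nor buy elsewhere before acting at $x$.

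It follows that the policy selects the highest-ranked leaf or outside option. Its plans are unexposed because pairs in the money have equal rank. $\blacksquare$

## Appendix B. Omitted Proofs for Section 4

**Properties of auction equilibria.** Let $\alpha_j=\mathbb E[A_j\mid v_j,b_j]$. By independence, $H_j(b_j-)\le\alpha_j\le H_j(b_j)$. By (3) and condition 3 of the definition, $(v_j-b_j)\alpha_j=U_j(v_j)$ almost surely. Three consequences hold almost surely.

- **(A)** If $v_j>b_j\ge M_j$, then $A_j=1$. This is because $v_j>b_j$ forces $\alpha_j=H_j(b_j)$.
- **(B)** If $v_j<b_j$, then $\alpha_j=0$. Hence a winner has $v_j\ge b_j\ge0$.
- **(C)** By (3), $\alpha_j$ is a subgradient of $U_j$ at $v_j$.

**Proof of Lemma 4.** For each $N$, round values down to multiples of $1/N$. Allow a bidder to bid $-1$ or any nonnegative multiple of $1/N$ up to her rounded value. The highest nonnegative bid wins, with uniform tie-breaking. This finite Bayesian game has an equilibrium.

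Along a subsequence, the laws of $(v_j^N,b_j^N,A_j^N)_j$ converge weakly. The limit has the correct value distributions and no overbidding. It satisfies conditions 1 and 2, since independence and closed constraints survive weak limits. Expected payoffs converge because $A_j(v_j-b_j)$ is bounded and continuous.

Fix $0<b<v$. For large $N$, a bidder with unrounded value $v$ may bid $\lceil Nb\rceil/N$. By the portmanteau theorem, the lower limit of her equilibrium payoffs is at least $(v-b)H_j(b-)$. The supremum of this expression over $b\in(0,v)$ is $U_j(v)$. Interim payoffs are nonnegative, so Fatou's lemma gives $\mathbb E[A_j(v_j-b_j)]\ge\mathbb E\,U_j(v_j)$. The reverse inequality follows from (3). $\blacksquare$

**Proof of Lemma 5.** The transformation leaves every $M_j$ unchanged. By (B), it also leaves the winner's value and bid unchanged.

Suppose $v_j'>v_j$. Then either $v_j'=0$, or $v_j'=b_j>v_j$. In the second case, (B) gives $H_j(b_j-)=0$. In both cases $U_j(v_j')=0=U_j(v_j)$. So $(v',b',A)$ is an auction equilibrium with the same payoffs.

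Call bidder $j$ *eager at $z$* if $H_j(z)>0$ and $\Pr(b_j'=z<v_j')>0$. At most one bidder is eager at any $z$. Otherwise, with positive probability, two bidders would bid $z$ below their values while all others bid at most $z$. By (A), both would win.

At each level, give first priority to the eager bidder, if there is one, and order the others by name. Only countably many levels have an eager bidder. Since $M_j$ has countably many atoms, almost surely on $\{b_j'<v_j'\}$ either $b_j'$ is not an atom of $M_j$ or $j$ is eager at $b_j'$. In both cases $j$ wins with probability $H_j(b_j')$, as before. On $\{b_j'=v_j'\}$ her payoff remains zero. Revenue is unchanged, and hence so is welfare. $\blacksquare$

## Appendix C. Omitted Proofs for Section 5

**Proof of Theorem 3, part 1.** By Theorem 1, it suffices to show that every auction equilibrium is efficient. Let $\Phi$ be the common distribution function of values, and $B_j$ that of $b_j$.

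*Step 1: all $U_j$ coincide.* Let $D=U_i-U_j$, and suppose that $D(v)>0$ at a point $v$ that is not an atom of $\Phi$. Let $b\in[0,v)$ attain $U_i(v)$. Then $H_i(b)$ is a subgradient of $U_i$ at $v$, and $H_i(b)>H_j(b)$. By independence, $B_j(b)>B_i(b)$.

Almost surely, $v_i<v$ implies $b_i\le b$. If instead $b_i>b$, then $\alpha_i\ge H_i(b)$, while (C) gives $\alpha_i\le H_i(b)$. We would get $U_i(v_i)=(v_i-b_i)H_i(b)<(v_i-b)H_i(b)$, which is impossible.

It follows that $B_j(b)>B_i(b)\ge\Phi(v)$. In particular, $\Phi(v)<1$. Also, with positive probability, $v_j>v$ and $b_j\le b$. By (C), every subgradient of $U_j$ at $v$ is then at most $H_j(b)<H_i(b)$.

Thus almost every $v$ with $D(v)>0$ has $D'(v)>0$ and $\Phi(v)<1$. Since $D$ is Lipschitz, once positive it stays positive. This contradicts $\Phi(v)=1$ for large $v$. Hence $D\le0$, and exchanging $i$ and $j$ gives $U_i=U_j=:U$.

*Step 2: a winner has the highest value.* Suppose that, with positive probability, $j$ wins and $v_i>v_j$. Then $v_j\ge b_j\ge b_i$, and (C) gives $\alpha_i\ge\alpha_j>0$. If $b_i<b_j$, then

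$$U(v_j)\ge(v_j-b_i)\alpha_i>(v_j-b_j)\alpha_j=U(v_j).$$

If $b_i=b_j$, then $i$ wins by (A). Both cases are contradictions.

*Step 3: trade occurs when it should.* By (B), no winner has a negative value. Suppose that, with positive probability, nobody wins and $v_i>0$. On this event all bids are at most zero, so $H_i(0)>0$ and $U(v_i)>0$. This forces $b_i=0$, and then $i$ wins by (A), a contradiction. $\blacksquare$

**Proof of Theorem 3, part 2.** We use the following result, with the usual convention that null sets of values are disregarded.

> **Theorem (Jin and Lu, 2022).** In a first-price auction with independent nonnegative values, finite expected highest value, nonnegative bids and tie-breaking that depends only on bids, every Bayesian Nash equilibrium has welfare at least $1-1/e^2$ times the expected highest value. Equilibria of instances with values in $[0,1]$ approach this ratio.

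Apply Theorem 1 and then Lemma 5 to a market equilibrium. The result is an auction equilibrium of the kind just described. Its welfare is $W$, and its expected highest value is $\mathbb E\max_jv_j'\ge W^*$. This proves the bound.

For tightness, take an auction equilibrium with values in $[0,1]$ whose ratio is close to $1-1/e^2$. By (B), the highest bid is at most $1$. Lemma 5 therefore gives an equilibrium with no overbidding, values $v_j'\in[0,1]$ and a weakly smaller ratio.

Give each firm a tree with one step and one leaf, with $c=1$, $u=2$ and private cost $k=1-v_j'$. Its value is then $u-k-c=v_j'$. Theorem 2 yields a market equilibrium with the same ratio. $\blacksquare$

**Proof of Corollary 1.** Put $Z(t)=u-c/t$. A firm's value is positive exactly when it matches and $t>c/u$, and it then equals $Z(t)$. By the proof of Theorem 3, all firms share one function $U$, and a matching type $t>c/u$ almost surely sells with probability $\bar q(t)$. By (C), $U'(Z(t))=\bar q(t)$ almost everywhere. Hence

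$$U(Z(t))=\int_{c/u}^t\bar q(y)\,\frac c{y^2}\,dy.$$

By Theorem 1, almost every type earns $\Pi(t)=t\,U(Z(t))$. Its implicit bid $b$ at a match satisfies $(Z(t)-b)\bar q(t)=U(Z(t))$.

Suppose that such a type $t>c/u$ posts $s<c$, and let $\tau$ be the consumer's posterior match probability. Since she inspects with positive probability, her index is nonnegative, and $b=u-P-(c-s)/\tau$. The match is in the money, so the inspection probability is $\bar q(t)$.

Any type $t'$ can earn $(t'P-s)\bar q(t)$ with this offer. By continuity, this is at most $\Pi(t')$ for all $t'$, with equality at $t$. At an interior point of differentiability, therefore, $\Pi'(t)=P\bar q(t)$. However,

$$\Pi'(t)=U(Z(t))+\frac ct\,\bar q(t)=(u-b)\,\bar q(t)>P\bar q(t).$$

So $s=c$ almost surely. Then $b=u-P$, which gives the stated price. $\blacksquare$

**Proof of Proposition 1.** *Part 1.* Fix $\varepsilon<1/4$. Let the price be $1$, and let $u=1+\varepsilon$, $k=0$ and $c=1/2$. A firm is high, with $t=3/4$, with probability $\varepsilon^2$. Otherwise it is low, with $t=1/2+\varepsilon$.

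Let $q_H$ and $q_L$ be the inspection probabilities of a given firm's two types. The low type earns at most $q_L$, and it could earn at least $\varepsilon q_H$ by imitation. So $q_H\le q_L/\varepsilon$. The expected numbers of inspections of high and low firms therefore satisfy $N_H\le2\varepsilon N_L$. At most one match is found, so $N_L\le2$.

Inspecting a low firm creates surplus at most $2\varepsilon$, and inspecting a high firm creates at most $1$. Hence $W\le8\varepsilon$ for every $n$. Meanwhile, $W^*\to1/3+\varepsilon$ as $n\to\infty$.

For large $n$, pooling at $s=c$ with random search order is an equilibrium. Each type earns at least $\varepsilon/n$, while a deviator is inspected last and earns at most $2^{-(n-1)}$.

*Part 2.* Let $u=1$ and $c=1/4$. The firm is high, with $(t,k)=(3/4,1/4)$, with probability $1/20$. Otherwise it is low, with $(t,k)=(1/8,0)$. The greatest surpluses per inspection are $5/16$ and $-1/8$, so $W^*>0$.

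A consumer who inspects buys at a match. The high type is therefore inspected only at match prices of at least $1/4$. By imitation, the low type can earn $q_H/32$, and it earns at most $q_L/8$. Thus $q_H\le4q_L$, and

$$W\le\tfrac1{20}\cdot\tfrac5{16}\,q_H-\tfrac{19}{20}\cdot\tfrac18\,q_L\le-\tfrac{9}{160}\,q_L .$$

Every player can secure zero, so $W=0$. Keeping the prior after every offer and never inspecting is an equilibrium response to pooling, since $\mathbb E\,t<c$. $\blacksquare$

## Appendix D. Omitted Proofs for Section 6

**Proof of Proposition 2.** Define $v_j$ from the box $(g_\theta,u-k_\theta,pc)$. The proof of Lemma 3 applies with these step costs, so firm $j$ earns at least $\mathbb E\,U_j(v_j)$. By Lemma 2, consumer surplus $CS$ is at least $\mathbb E M_j$ for every $j$.

We now use the inequality of Syrgkanis and Tardos (2013). For $v>0$,

$$\mathbb E M_j\ge\int_0^{(1-1/e)v}\Big(1-\frac{U_j(v)}{v-b}\Big)db=(1-1/e)v-U_j(v).$$

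Applying it to the firm with the highest value gives $CS+\sum_jU_j(v_j)\ge(1-1/e)\max_jv_j^+$. Taking expectations completes the proof. $\blacksquare$

**Proof of Theorem 4, part 1.** For an offer $(s_j,P_j)$, let $\sigma_j$ be the consumer's index, with $\sigma_j=+\infty$ if $s_j=c_j$. Put $b_j=\min\{u_j-P_j,\sigma_j\}$, and let $I_j$ indicate inspection. Her expected payoff from firm $j$ is

$$\mathbb E[A_jb_j]-\mathbb E\big[(I_j-A_j)(u_j-P_j-\sigma_j)^+\big].$$

As in Lemma 2, an optimal policy almost surely selects the highest of $0,b_1,\dots,b_n$. Since all densities are positive, this holds almost surely under the true types as well as under her beliefs. In equilibrium, $CS=\mathbb E\max\{0,b_1,\dots,b_n\}\ge\mathbb E M_j$.

Let $z=CS/(1-e/\lambda)$. Markov's inequality gives $\Pr(M_j\le z)\ge e/\lambda$. This also holds if $CS=0$, since then $M_j=0$ almost surely.

Fix a type of firm $j$. Put $Y=u_j-k-z$ and $m=\mathbb E[Y\mid Y>0]$. Conditional on $Y>0$, the cumulative hazard $\Lambda$ of $Y$ is convex, and $\Lambda(Y)$ is standard exponential. Jensen's inequality gives $\Lambda(m)\le1$, a classical bound (Barlow and Proschan, 1965). Hence $m\Pr(Y>m)\ge\mathbb E[Y^+]/e$.

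The offer $s=c_j$, $P=k+m$ sells whenever $Y>m$ and $M_j\le z$, and it costs at most $c_j$ in subsidies. It therefore earns at least $\mathbb E[Y^+]/\lambda-c_j$. Each type can also secure zero. Total profits $PS$ thus satisfy

$$\lambda\,PS\ge\sum_j\mathbb E\Big[\big(\mathbb E[(u_j-k_j-z)^+\mid\theta_j]-\lambda c_j\big)^+\Big].$$

Any policy of the planner has $A_j\le I_j$ and $\sum_jA_j\le1$, and $I_j$ is independent of $u_j$ given the types. With inflated costs, its welfare is at most

$$z+\sum_j\mathbb E\big[I_j\big((u_j-k_j-z)^+-\lambda c_j\big)\big]\le z+\lambda\,PS.$$

For $\lambda\le e+1$, we have $\lambda\le1/(1-e/\lambda)$. Therefore $W^*(\lambda)\le(CS+PS)/(1-e/\lambda)$. The statement for $\lambda\ge e+1$ follows because $W^*(\lambda)$ is decreasing. $\blacksquare$

**Proof of Theorem 4, part 2.** Choose $c\in(e^{-2},e^{-1}/\lambda)$ and put $\delta=(c-e^{-2})/5$. Choose $\bar P>1$ such that $Pe^{-P}<c$ for all $P>\bar P$.

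*Types.* With probability $\varepsilon$, the firm is *good*: $u$ is standard exponential and $k=1$. Then $W^*(\lambda)\ge\varepsilon(e^{-1}-\lambda c)>0$.

The remaining probability is split equally among $r$ *bad* types, one for each $y\in\{1+\delta,1+2\delta,\dots\}$ with $y\le\bar P+2\delta$. Type $y$ has cost $k_y=y-c+2\delta>0$. Its value is normal with mean $y$, conditioned to be positive. This law has a log-concave density, hence an increasing hazard rate. Since $c-4\delta=e^{-2}+\delta$, we can take the variance so small that

$$\mathbb E(u-k_y)^+\le c-\delta,\qquad (c-4\delta)\Pr(u>y-\delta)\ge e^{-2}+\delta/2.$$

In particular, each inspection of a bad type lowers expected welfare by at least $\delta$.

*Imitation.* A consumer who inspects buys, almost surely, if and only if $u>P$. Call an offer *viable* if $1\le P\le\bar P$ and $s\le e^{-2}$.

Per inspection, the good type earns $(P-1)e^{-P}-s$ and creates surplus $Pe^{-P}-c$. If its profit is nonnegative, the offer is either viable or creates negative surplus.

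For a viable offer, choose a bad type $y\in[P+\delta,P+2\delta]$. Its margin is at least $c-4\delta$, so it earns at least $\delta/2$ per inspection from that offer.

*Welfare.* Fix an equilibrium, and let $\hat q$ be the supremum of the inspection probability over viable offers. The good type contributes at most $\varepsilon\hat q$ to welfare. Some bad type earns at least $\delta\hat q/2$. Its profit per inspection is below $1$, so it is inspected with probability at least $\delta\hat q/2$. Hence

$$W\le\Big(\varepsilon-\frac{(1-\varepsilon)\delta^2}{2r}\Big)\hat q\le0$$

for small $\varepsilon$. Every player can secure zero, so $W=0$.

*Existence.* Let all types post no subsidy and a price so high that the consumer does not inspect. After any other offer, assign beliefs as follows.

- If some bad type would earn a positive profit per inspection, she believes in that type.
- If only the good type would, she believes in the good type. The offer is then not viable, so it creates negative surplus.
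- If no type would, she keeps her prior and responds optimally.

In the first two cases, her gain from inspection is a negative surplus minus a positive profit, so she does not inspect. No deviation is profitable. $\blacksquare$
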